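# A Short Convergence Proof for Maximum Likelihood Estimation of the Three-Parameter Weibull Distribution with Shape at Least One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdin, Hansen and Jaumard proved that their branch-and-bound algorithm MLEW finds an ε-optimal value of the three-parameter Weibull log-likelihood in finite time. We give a short, self-contained proof in the same setting: the sample is uncensored and not constant, the location is non-negative, and the shape is at least one. As in the original proof, the algorithm uses function values accurate to ε/2 and uniformly bounded slope estimates, and we show that both can be computed. The simplification comes from dividing the shifted observations by their mean. All the ratios move away from 1 as the location grows, which gives the reduction to one variable and an explicit bound on the optimal shape. Neither the implicit function theorem nor monotonicity of the optimal shape is needed. The same observation shows that an explicit grid search is ε-optimal.

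**Key words:** Global optimization, branch-and-bound, maximum likelihood estimation, Weibull distribution.

## 1. Introduction

The three-parameter Weibull distribution is a standard model for lifetimes. Its likelihood equations may have several solutions or none, so a local method cannot certify an estimate. Gourdin, Hansen and Jaumard [6] obtained such a certificate by global optimization. Their main result, Theorem 2 of [6], is that their algorithm MLEW finds an ε-optimal value in finite time. It rests on their Theorem 1, which describes the optimal shape at each location. We prove both theorems, under the same numbers.

Earlier work bears on two parts of the argument: (i) the elimination of the scale and the shape, and (ii) the search over the location. For (i), the case of a fixed location is well understood. Farnum and Booth [5] write the shape equation as an equality between $1/w$ and an increasing function, and deduce uniqueness of the root and bounds on it; see also Balakrishnan and Kateri [1] and Mao and Li [7]. For (ii), MLEW is a variant of the method of Piyavskii [10], which terminates because its evaluation points stay apart. That argument appears in [6], and in a concise general form in Bouttier, Cesari, Ducoffe and Gerchinovitz [2]. We borrow both ideas.

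Most of the work lies between these two parts, in controlling the inner problem as the location varies. The proof in [6] is the only one we know. It centres the logarithms of the data, differentiates an auxiliary function, and decomposes that function to find its limit at the boundary. It then invokes the theorem of Rockette, Antle and Klimko [11] that the optimal shape is monotone, and patches local implicit functions together to obtain smoothness.

We normalize by the arithmetic mean instead. The derivative with respect to the shape, at shape one, then becomes a sum of terms each of which is visibly monotone in the location. The same formula confines the optimal shape to an explicit interval, and after that the mean value theorem suffices. No result from the literature is assumed.

Section 2 states the problem. Section 3 contains all the properties of the likelihood that the main theorem needs. The algorithm is recalled and the theorem proved in Section 4. Section 5, on which nothing earlier depends, applies the normalization to grid search.

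## 2. Problem Statement

Let $x_1,\dots,x_N$ be non-negative observations, not all equal. Brackets denote averages over the sample, so that $\langle a\rangle=\frac1N\sum_{j=1}^N a_j$. Put

$$m=\min_j x_j,\qquad \mu=\langle x\rangle>m,\qquad y_j=x_j-u .$$

The problem of [6] is to maximize the log-likelihood

$$L(u,v,w)=N\Big[\ln\frac wv-\frac{\langle y^w\rangle}{v}+(w-1)\langle\ln y\rangle\Big]$$

over the location $u\in[0,m]$, the scale $v>0$ and the shape $w\ge1$. At $u=m$ the last term is read as $0$ if $w=1$ and as $-\infty$ if $w>1$. A value is *ε-optimal* if $L$ takes it at a feasible point and nowhere exceeds it by more than ε. Arithmetic operations, comparisons, exponentials and logarithms of real numbers count as single steps.

Since $\partial L/\partial v=N(\langle y^w\rangle-v)/v^2$, the best scale is $v=\langle y^w\rangle$. The corresponding value is

$$L^*(u,w)=N\big[\ln w-1-\ln\langle y^w\rangle+(w-1)\langle\ln y\rangle\big]. \tag{1}$$

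In particular,

$$L^*(u,1)=-N-N\ln(\mu-u)\le L^*(m,1). \tag{2}$$

It remains to maximize $L^{**}(u)=\sup_{w\ge1}L^*(u,w)$ over $[0,m]$.

## 3. Properties

For $0\le u<m$, define

$$s_j=\frac{x_j-u}{\mu-u}=1+\frac{x_j-\mu}{\mu-u},\qquad J(u)=\big\langle(s-1)\ln s\big\rangle . \tag{3}$$

The $s_j$ are positive and have mean 1. The quantity $N(1-J(u))$ is the score statistic of Cox and Oakes [3] for testing exponentiality, applied to the shifted sample. What matters here is its dependence on $u$.

**PROPOSITION 1.** *The function $J$ is positive, continuous and strictly increasing on $[0,m[$, and tends to $+\infty$ as $u\to m$.*

*Proof.* By (3), each $s_j$ with $x_j\ne\mu$ stays on one side of 1 and moves strictly away from 1 as $u$ increases. The factors $s_j-1$ and $\ln s_j$ therefore have the same sign, and both grow in absolute value. The terms with $x_j=\mu$ vanish. When $x_j=m$ we have $s_j\to0$, so that term tends to $+\infty$. Continuity is clear. □

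We set $J(m)=+\infty$ and $\partial L^*/\partial w\,(m,1)=-\infty$, which covers the case $m=0$. Put

$$\bar w=\max\{1,\,1/J(0)\}.$$

The next statement is Theorem 1 of [6], with the bound $\bar w$ added.

**THEOREM 1.** *For each $u\in[0,m]$, the function $L^*(u,\cdot)$ has a unique maximizer $\hat w(u)$ on $[1,+\infty[$, and $\hat w(u)\le\bar w$. Moreover:*

*(a) If $\partial L^*/\partial w\,(0,1)<0$, then $\hat w(u)=1$ for all $u$.*

*(b) Otherwise $\partial L^*/\partial w\,(u,1)=0$ has a unique root $u_0\in[0,m[$. For $u>u_0$ we have $\hat w(u)=1$. For $u\le u_0$, $\hat w(u)$ is the unique root of $\partial L^*/\partial w\,(u,w)=0$ on $[1,+\infty[$.*

*Proof.* At $u=m$, only $w=1$ gives a finite value. For $u<m$, substituting $y_j=(\mu-u)s_j$ in (1) and differentiating gives

$$\frac1N\frac{\partial L^*}{\partial w}(u,w)=\frac1w-\left(\frac{\langle s^w\ln s\rangle}{\langle s^w\rangle}-\langle\ln s\rangle\right).$$

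The expression in parentheses equals $J(u)$ at $w=1$. It is non-decreasing in $w$, because its derivative is the variance of the $\ln s_j$ under weights proportional to $s_j^w$. Hence $\partial L^*/\partial w$ is strictly decreasing in $w$, and

$$\frac{\partial L^*}{\partial w}(u,w)\le N\Big(\frac1w-J(u)\Big)\quad\text{for }w\ge1,\text{ with equality at }w=1. \tag{4}$$

If $J(u)>1$, the derivative is negative throughout, so $\hat w(u)=1$. If $J(u)\le1$, it is non-negative at $w=1$ and non-positive at $w=1/J(u)\le\bar w$. It then has exactly one root, which lies between these points and is the maximizer.

By Proposition 1, either $J(0)>1$ and $J>1$ everywhere, or $J$ passes through 1 at a single point $u_0\in[0,m[$. These are cases (a) and (b). □

The algorithm needs values of $L^{**}$ and bounds on its slope. The next two propositions supply them. Fix $\varepsilon>0$.

**PROPOSITION 2.** *For each $u\in[0,m[$, finitely many bisection steps give a shape $w\ge1$ whose value $\ell(u)=L^*(u,w)$ satisfies*

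$$\ell(u)\le L^{**}(u)\le\ell(u)+\varepsilon/2. \tag{5}$$

*Proof.* Bisect $[1,\bar w]$ according to the sign of $\partial L^*/\partial w$, until the interval containing $\hat w(u)$ has length at most $\varepsilon/(2N)$. Let $w$ be its left end. By (4) we have $\partial L^*/\partial w\le N$, so $L^{**}(u)-L^*(u,w)\le N(\hat w(u)-w)\le\varepsilon/2$. □

The comparison in the next proof is the usual one for a maximum of smooth functions (Danskin [4]).

**PROPOSITION 3.** *Let $[a,b]\subset[0,m[$, and let $I\subset[1,\bar w]$ be a closed interval containing $\hat w([a,b])$, for instance $I=[1,\bar w]$. Then every chord of $L^{**}$ over $[a,b]$ has a slope between the minimum and the maximum, on $[a,b]\times I$, of the continuous function*

$$\frac{\partial L^*}{\partial u}(u,w)=N\left[w\,\frac{\langle y^{w-1}\rangle}{\langle y^w\rangle}-(w-1)\Big\langle\frac1y\Big\rangle\right]. \tag{6}$$

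*Proof.* Let $a\le t<t'\le b$, $w=\hat w(t)$ and $w'=\hat w(t')$. Then

$$L^*(t',w)-L^*(t,w)\le L^{**}(t')-L^{**}(t)\le L^*(t',w')-L^*(t,w').$$

Apply the mean value theorem to the two outer differences. □

Thus $L^{**}$ is Lipschitz on $[a,b]$, and so is the integral of its derivative. It therefore makes no difference whether "slope" refers to chords or to the derivative.

## 4. The Exact Algorithm

We recall the rules of MLEW in Subsection 4.1 and prove the main theorem in Subsection 4.2.

### 4.1. Rules of the Algorithm

The search takes place on an interval $[0,c]$, where $c\in[u_0,m[$ is a computed overestimate of $u_0$. It calls two subroutines, each of which takes finite time.

The *evaluation subroutine* returns a value $\ell(u)=L^*(u,w)$ satisfying (5). Proposition 2 provides one, and any other root finder with this accuracy will do.

The *slope subroutine* returns, for $[a,b]\subset[0,c]$, an interval $[K^L,K^U]$ containing the slopes of $L^{**}$ on $[a,b]$, such that

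$$[K^L,K^U]\subset[-K,K]\quad\text{for a finite }K\text{ independent of }[a,b]. \tag{7}$$

Interval arithmetic, the method chosen in [6], provides one. By Proposition 3, the natural interval extension of (6) over $[a,b]\times I$ contains the slopes. It is included in the extension over $[0,c]\times[1,\bar w]$. The latter is a bounded interval, because $y_j\ge m-c>0$ keeps all denominators away from zero.

To each interval $[a,b]$ the algorithm attaches the function

$$T(u)=\min\{\ell(a)+K^U(u-a),\ \ell(b)+K^L(u-b)\}. \tag{8}$$

It records a maximizer $p$ of $T$ on $[a,b]$, the *peak point*, and the *height* $T(p)$.

**ALGORITHM MLEW** (Gourdin, Hansen and Jaumard [6])

1. *Corner solution.* Set $L_{opt}\leftarrow L^*(m,1)$. If $\partial L^*/\partial w\,(0,1)<0$, stop. Otherwise compute $c$ and set $\ell(c)=L^*(c,1)$.
2. *First interval.* Compute $\ell(0)$ and set $L_{opt}\leftarrow\max\{L_{opt},\ell(0)\}$. Bound the slope on $[0,c]$. If $K^U\le0$ or $K^L\ge0$, stop. Otherwise start a list with $[0,c]$.
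3. *Selection.* If the list is empty, stop. Otherwise extract an interval $[a,b]$ of greatest height and compute $\ell(p)$ at its peak point. If $\ell(p)>L_{opt}$, set $L_{opt}\leftarrow\ell(p)$ and delete the listed intervals of height at most $L_{opt}$. If the *gap* $T(p)-L_{opt}$ is at most $\varepsilon/2$, stop.
4. *Branching.* Split $[a,b]$ at $p$ and bound the slope on both parts. List each part with $K^L\le0\le K^U$, and discard any other. Return to Step 3.

The parameters attaining $L_{opt}$ are stored along with it.

Conditions (5) and (7) are those used in the proof in [6]. There, (7) takes the form that all slope bounds lie within the initial ones. Condition (5) is the stated purpose of the tolerance on $w$. That tolerance is printed as $\varepsilon K_w/2$, with $K_w$ a bound on $|\partial L^*/\partial w|$, and should be read as $\varepsilon/(2K_w)$. We have also made explicit that (8) uses computed values and that an empty list ends the search.

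### 4.2. Finite Convergence to an ε-Optimal Value

**THEOREM 2.** *For the problem of Section 2 and every $\varepsilon>0$, algorithm MLEW stops in finite time, and $L_{opt}$ is then an ε-optimal value of $L$. This holds for any subroutines satisfying (5) and (7), in particular for those given above.*

*Proof.* If the algorithm stops in Step 1, then $L_{opt}$ is optimal by Theorem 1(a) and (2). Otherwise, bisection of $[0,m]$ according to the sign of $J-1$ gives right ends converging to $u_0<m$. So $c$ is found in finite time, as close to $u_0$ as desired. By Theorem 1(b) and (2),

$$L^{**}(u)=L^*(u,1)\le L_{opt}\qquad\text{for }c\le u\le m.$$

In view of this and of Steps 2 and 3, each end $e$ of each interval generated satisfies (5) and $\ell(e)\le L_{opt}$.

*Termination.* Each step takes finite time, so it suffices to bound the number of splits. By (7) and (8), the gap $g_k$ at the $k$th execution of Step 3 satisfies

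$$g_k=T(p)-L_{opt}\le K\min\{p-a,\ b-p\}.$$

After $n\ge1$ splits, $[0,c]$ has been cut into $n+1$ intervals, discarded ones included. The shortest has length at most $c/(n+1)$, and it is one of the two parts of some split. Since a split requires a gap larger than $\varepsilon/2$,

$$\frac\varepsilon2<\min_{k\le n}g_k\le\frac{Kc}{n+1}. \tag{9}$$

Hence $n+1<2Kc/\varepsilon$.

*Optimality.* When the algorithm stops, the intervals that were generated but never split cover $[0,c]$. If one of them was rejected because of the signs of $K^L$ and $K^U$, then $L^{**}$ is monotone on it. Its maximum is at an end, so it is at most $L_{opt}+\varepsilon/2$.

Any other such interval was deleted in Step 3, or triggered the stop, or is still listed and no higher than the one that did. In each case its height is at most $L_{opt}+\varepsilon/2$. On this interval, (5) and the slope bounds give

$$L^{**}(u)\le T(u)+\varepsilon/2\le L_{opt}+\varepsilon .$$

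Thus $L\le L_{opt}+\varepsilon$ everywhere, and $L_{opt}$ is a value of $L$ at a feasible point. □

Inequality (9) also gives a rate: the smallest gap in the first $n$ iterations is $O(1/n)$. The resulting count of iterations is about twice the one mentioned within the proof in [6]. The reason is that a length of $\varepsilon/K$ is guaranteed for an interval that is split, but only half of it for each part.

## 5. Application to Grid Search

Panchang and Gupta [9] proposed evaluating $L^{**}$ on a grid. It is objected in [6] that this certifies nothing without a bound on the slope. The normalization (3) gives an explicit one-sided bound, which is enough. The comparison of averages used below is an instance of majorization (Marshall and Olkin [8]), and we check it directly.

**PROPOSITION 4.** *For the problem of Section 2, the function $L^{**}(u)+N\ln(\mu-u)$ is non-increasing on $[0,m[$.*

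*Proof.* By (1) and $\langle s\rangle=1$,

$$L^*(u,w)+N\ln(\mu-u)=N\Big[\ln w-1-\ln\big\langle s^w-w(s-1)\big\rangle-(w-1)\big\langle s-1-\ln s\big\rangle\Big].$$

For $w\ge1$, both $s^w-w(s-1)$ and $s-1-\ln s$ are non-increasing on $]0,1]$ and non-decreasing on $[1,+\infty[$. Each $s_j$ stays at 1 or moves away from it as $u$ grows, so the right-hand side is non-increasing in $u$. The same is true of its maximum over $w$. □

**COROLLARY 1.** *For the problem of Section 2, let*

$$M=\left\lceil\frac{2N}{\varepsilon}\ln\frac{\mu}{\mu-m}\right\rceil,\qquad t_k=\mu\big(1-e^{-k\varepsilon/(2N)}\big).$$

*If $\ell$ satisfies (5), the largest of $L^*(m,1),\ \ell(t_0),\dots,\ell(t_{M-1})$ is an ε-optimal value of $L$.*

*Proof.* We have $t_0=0$, and $t_k<m$ exactly when $k<M$. So each $u\in[0,m[$ lies in $[t_k,t_{k+1}]$ for some $k<M$. Proposition 4 and (5) give

$$L^{**}(u)\le L^{**}(t_k)+N\ln\frac{\mu-t_k}{\mu-t_{k+1}}=L^{**}(t_k)+\frac\varepsilon2\le\ell(t_k)+\varepsilon .$$

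Finally, $L^{**}(m)=L^*(m,1)$. □

Table I evaluates the formula for $M$ on three uncensored samples of [6]. The last column is the number of grid points reported in Table III of that paper for the same guarantee.

TABLE I. Grid sizes guaranteeing $\varepsilon=10^{-1}$.

| sample | $N$ | $m$ | $\mu$ | $M$ | grid size in [6] |
|---|---|---|---|---|---|
| 1 | 4 | 3.1 | 5.025 | 77 | $7\times10^{4}$ |
| 3 | 10 | 10.0805 | 10.94151 | 509 | $5\times10^{22}$ |
| 81 | 10 | 93.4 | 134.28 | 238 | $3\times10^{13}$ |

The iteration counts reported for MLEW itself are smaller still, and they grow much more slowly than $M$ as ε decreases.

To sum up, for uncensored samples and shape at least one, the fact that the ratios $s_j$ move away from 1 leads both to the convergence of MLEW and to a guarantee for grid search. We have not treated two extensions that [6] discusses outside its theorems, namely tolerances on the parameters themselves and right-censored samples.
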